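\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\M}{\mathfrak M_d}
\newcommand{\Rate}{\mathcal R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of the Minimax Rates for\\ Federated Optimization under Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider smooth convex stochastic optimization under interpolation, with
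$m$ workers, $N$ communication rounds, and $K$ gradient queries per worker and
round. Novoselov, Dorn, Dvinskikh, and Gasnikov showed that, up to logarithmic
factors, this problem is governed by the rates
\[
 R^2\min\Bigl\{L,\ \frac H{KN},\ \frac L{N^2}+\frac H{mKN}\Bigr\}
 \quad\text{and}\quad
 R^2\min\Bigl\{L,\ \frac{\min\{L,H/K\}}{N^2}+\frac H{mKN}\Bigr\},
\]
where $L$ and $H$ are the population and sample smoothness and $R$ is the
initial distance. The first is minimax under weak growth. The second is minimax
for quadratic objectives, and for all convex objectives if samples can be
reused. Fresh sample gradients fall between the two. We give a simpler,
self-contained proof of all these results. One potential inequality yields every
upper bound. The lower bounds, valid for all randomized algorithms, come from
one chain function and one induction on a Gaussian matrix. No constant or
dimension requirement is weakened. In addition, the dimension needed for
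quadratics drops from $O(m(KN)^2)$ to $O(mKN)$, and the logarithmic factor in the
upper bound with reuse no longer depends on $K$.
\end{abstract}

\section{Introduction}

A model with enough parameters can fit all of its training examples at once.
Every stochastic gradient then vanishes at the solution, and stochastic methods
converge faster than a bound on the variance would suggest
\cite{ma,vaswani,ws21}. When training is spread over machines that communicate
rarely, one wants to know how much of this gain survives, and whether the work
done between communications adds to it.

For bounded variance, the complexity of intermittent communication was found by
Woodworth et al.~\cite{wbss}. For interpolation, it was studied by Novoselov et
al.~\cite{source}, who showed that the answer depends on the oracle. They
distinguish three models.
\begin{itemize}
\item \emph{Weak growth} (Assumption~\ref{ass:wg}): replies are unbiased, with
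second moment controlled by the suboptimality.
\item \emph{Fresh sample gradients} (Assumption~\ref{ass:sg}): each reply is the
gradient of a new smooth convex loss, and the losses have a common minimizer.
\item \emph{Sample reuse} (Assumption~\ref{ass:pool}): these losses are stored
and may be queried again.
\end{itemize}
Their main result is the collection of bounds in Table~\ref{tab}. Its proof
analyzes three accelerated methods and three hard constructions separately. We
prove the whole table by a shorter route.

\subsection{Contributions}

\begin{itemize}
\item \emph{Weak growth} (Section~\ref{sec:wg}). A single lemma on acceleration
replaces the three analyses. For the lower bound we use a chain whose flat
regions widen with the norm of the query. This removes the radial extension and
the bias-correcting random variable of \cite{source}.

\item \emph{Fresh sample gradients} (Section~\ref{sec:sg}). Our hard quadratic
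is a Gaussian least-squares problem, analyzed by one second-moment identity per
batch of queries. This replaces the reduction to Krylov subspaces, the Chebyshev
certificate, and the accompanying projection estimates.

\item \emph{Sample reuse} (Section~\ref{sec:pool}). We reduce the upper bound to
the weak growth case by an exactly unbiased estimator. No projections, analysis
of biased gradients, or stability argument are needed. The lower bound uses the
same chain and the same probabilistic lemma as weak growth.
\end{itemize}
Beyond elementary convexity, we use only the gradient formula for Moreau
envelopes and three textbook probability facts, stated in
Appendix~\ref{app:tools}. No result of \cite{source} is assumed.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\caption{The bounds proved here, without constants and logarithmic factors. The
rates are defined in \eqref{eq:rates}.}
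\label{tab}
\begin{tabular}{@{}lcccc@{}}
\toprule
Oracle and objective & Lower bound & Upper bound & In \cite{source} & Here\\
\midrule
Weak growth, convex & $\Rate_1$ & $\Rate_1$ & Theorem 3.2 & Theorem~\ref{thm:wg}\\
Weak growth, quadratic & $\Rate_2(\infty)$ & $\Rate_2(\infty)$ & Theorem 3.3 & Theorem~\ref{thm:wgq}\\
Sample gradients, quadratic & $\Rate_2(\infty)$ & $\Rate_2(\infty)$ & Theorem 4.2 & Theorem~\ref{thm:sg}\\
Sample gradients, convex & $\Rate_2(\infty)$ & $\Rate_1$ & Theorem 4.3 & Theorem~\ref{thm:sg}\\
Sample reuse, convex & $\Rate_2(S)$ & $\Rate_2(S)$ & Theorem 5.1 & Theorem~\ref{thm:pool}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph{Intermittent communication.}
The only earlier proof of these theorems that we know is that of
\cite{source}, and we keep several of its ideas: Bernoulli masking of whole
losses (see also \cite{vi}), coins attached to the links of a chain, and
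acceleration on Moreau envelopes of batches. Three of its steps were already
short, and we reprove them essentially unchanged. They are the statistical bound
(Lemma~\ref{lem:stat}, which goes back to \cite{ws21}), the computation for
local SGD on a quadratic (in Corollary~\ref{cor:quad}), and the passage to small
pools at the end of Appendix~\ref{app:pool}. Ordering queries by the flow of
information follows \cite{graph}.

\paragraph{Acceleration and growth conditions.}
Our outer method is the stochastic form of Nesterov's method
\cite{nesterov,lan}, with the usual potential and a slower growth of its
weights. Accelerated rates for noise that scales with the suboptimality were
obtained in \cite{ws21,ijll}.

\paragraph{Local subproblems.}
Our local solver and the form of its potential are those of dual-free SDCA
\cite{sdca}. Removing bias by a random truncation level is the device of Rhee and
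Glynn \cite{rg}; it was applied to proximal points and Moreau envelopes in
\cite{asi,recapp}. We return from the envelope to the objective by the regret
bound for smooth nonnegative losses \cite{sst}.

\paragraph{Lower bounds.}
Randomly rotated chains with flat regions appear in \cite{ws16}, and oracles
that rarely reveal the next link in \cite{arjevani,wbss}. Distant queries are
often neutralized by letting a radial function take over, as in \cite{dg}.
Comparing runs on truncated instances is a standard hybrid argument; see, for
example, \cite{garg}.

For quadratics, the approach through random rotations and polynomials is
developed in \cite{chewi,dem} and simplified by Shamir \cite{shamir}. We use
instead the fact that the unexplored part of a Wishart matrix is again Wishart.
Braverman et al.~\cite{bhsw} used this fact for query lower bounds, and
rectangular versions appear in \cite{amsel,wu}. These works count individual
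queries. Lemma~\ref{lem:gauss} adds a potential that charges one step for an
entire batch of $m$ queries.

\section{Setting}

Fix $0<L\le H$, $R>0$, integers $m,K,N,d\ge1$, and a starting point
$x_0\in\R^d$, all known to the algorithm. The constant $H$ is called $H_s$ in
\cite{source}. Norms of vectors are Euclidean, and norms of matrices are
operator norms. A function is \emph{$M$-smooth} if its gradient is
$M$-Lipschitz. For a convex $M$-smooth $\psi\ge0$ we use the standard
inequalities
\begin{equation}\label{eq:smooth}
 \|\nabla\psi(x)\|^2\le2M\psi(x),\qquad
 \|\nabla\psi(x)-\nabla\psi(y)\|^2\le M\ip{\nabla\psi(x)-\nabla\psi(y)}{x-y}.
\end{equation}

\paragraph{Intermittent communication.}
Messages are unrestricted, so we may let the workers share everything after each
round.

\begin{definition}[Algorithms]
There are $mKN$ \emph{query slots}, one for each worker, round, and local step,
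and one \emph{output slot}. For query slots, write $s'\prec s$ if $s'$ is in an
earlier round, or is an earlier step of the same worker in the same round. All
query slots precede the output slot. An algorithm chooses the query, or the
output $\widehat x$, at slot $s$ as a measurable function of an independent
random seed and of the replies at the slots $s'\prec s$.
\end{definition}

\paragraph{Oracle assumptions.}
In every model, $F:\R^d\to\R$ is convex and $L$-smooth, and has a minimizer
$x^*$ with $\|x_0-x^*\|\le R$. Additive constants affect no reply, so we
normalize all functions to vanish at $x^*$.

\begin{assumption}[Weak growth]\label{ass:wg}
A query $x$ is answered by $g(x,\xi)$, where $g$ is jointly measurable, $\xi$ is
a new independent sample from a fixed law, and
$\E g(x,\xi)=\nabla F(x)$, $\E\|g(x,\xi)\|^2\le2HF(x)$.
\end{assumption}

\begin{assumption}[Fresh sample gradients]\label{ass:sg}
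We have $F=\E f_\xi$, where almost every $f_\xi$ is convex, $H$-smooth, and
minimized at $x^*$. Values and gradients are jointly measurable in $(x,\xi)$. A
query $x$ is answered by $\nabla f_\xi(x)$ for a new independent $\xi$.
\end{assumption}

\begin{assumption}[Sample reuse]\label{ass:pool}
The losses are as in Assumption~\ref{ass:sg}. Independent samples
$\xi_1,\xi_2,\dots$ are drawn in advance, and a pool size
$S\in\{1,2,\dots,\infty\}$ is given. A query consists of a label $i$ and a point
$x$. The reply is $\nabla f_{\xi_i}(x)$ if $i\le S$, and a failure symbol if
$i>S$.
\end{assumption}

\paragraph{Minimax risk.}
Let $\M^{\rm wg}$, $\M^{\rm sg}$, and $\M^{\rm pool}(S)$ be the infimum over
algorithms of the supremum over instances of $\E F(\widehat x)$ in the three
models. The superscript ``quad'' restricts $F$, but not the losses, to be
quadratic. Under Assumption~\ref{ass:sg}, the bound
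$\|\nabla f_\xi(x)\|\le H\|x-x^*\|$ allows differentiation under the
expectation, and \eqref{eq:smooth} gives $\E\|\nabla f_\xi\|^2\le2HF$. So
Assumption~\ref{ass:sg} implies Assumption~\ref{ass:wg}, and
\begin{equation}\label{eq:order}
 \M^{\rm sg,quad}\le\M^{\rm sg}\le\M^{\rm wg},\qquad
 \M^{\rm sg,quad}\le\M^{\rm wg,quad}.
\end{equation}
A fresh oracle is an infinite pool in which no label is used twice.

We write $\Lambda=\log(em)$ and
\begin{equation}\label{eq:rates}
\begin{aligned}
 \Rate_1&=R^2\min\Bigl\{L,\ \frac H{KN},\ \frac L{N^2}+\frac H{mKN}\Bigr\},\\
 \Rate_2(S)&=R^2\min\Bigl\{L,\ \frac{\min\{L,H/K\}}{N^2}+\frac H{\min\{S,mKN\}}\Bigr\}.
\end{aligned}
\end{equation}
The communication lower bounds share the parameters
\begin{equation}\label{eq:pq}
\begin{gathered}
 p=\min\{L/H,\,1/K\},\qquad
 q=2+\min\bigl\{KN,\ \lceil N\log m+eKNp\rceil\bigr\},\\
 d(\theta)=q+128\,\theta q^3\log\bigl(8q^2(mKN+1)\bigr).
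\end{gathered}
\end{equation}
Note that $Hp=\min\{L,H/K\}$ and $3\le q\le\min\{3KN,\,6N\Lambda\}$.

\section{Weak growth: one method for both rates}\label{sec:wg}

\begin{theorem}[General convex populations]\label{thm:wg}
In every dimension, $\M^{\rm wg}\le32\,\Rate_1$. If $d\ge d(1)$, then
$\M^{\rm wg}\ge2^{-14}\Lambda^{-2}\,\Rate_1$.
\end{theorem}

\begin{theorem}[Quadratic populations]\label{thm:wgq}
In every dimension, $\M^{\rm wg,quad}\le8\,\Rate_2(\infty)$. If $d\ge78mKN$,
then $\M^{\rm wg,quad}\ge2^{-14}\Lambda^{-2}\,\Rate_2(\infty)$.
\end{theorem}

Appendix~\ref{app:lower} contains the lower bounds, and
Appendix~\ref{app:fresh} the upper bounds. Appendix~\ref{app:main} assembles all
the theorems and compares their constants with those of \cite{source}.

\paragraph{The upper bounds.}
Suppose a local routine gives an unbiased gradient of some smooth convex
surrogate $Q$, together with a candidate point. We run Nesterov's method on $Q$
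but let the weight of $Q$ in the potential grow at half the usual speed. The
unused half of the decrease pays both for the noise and for the loss of the
candidate. For general $F$ the routine is a single query, and the method runs
either on one worker or with minibatches. For quadratic $F$ the routine is $K$
steps of SGD.

\paragraph{The lower bound for convex populations.}
A hidden direction has a small inner product with a query, relative to the norm
of that query. We therefore switch off each link of a chain below a threshold
$\rho(x)$ that grows linearly in $\|x\|$. The links have bounded slope, so adding
a multiple of $\rho$ restores convexity. One formula then handles queries of
every size.

\section{Fresh sample gradients: a Gaussian hard instance}\label{sec:sg}

\begin{theorem}[Sample gradients]\label{thm:sg}
In every dimension, $\M^{\rm sg,quad}\le8\,\Rate_2(\infty)$ and
$\M^{\rm sg}\le32\,\Rate_1$. If $d\ge78mKN$, then
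\[
 \M^{\rm sg}\ge\M^{\rm sg,quad}\ge2^{-14}\Lambda^{-2}\,\Rate_2(\infty).
\]
\end{theorem}

\paragraph{The lower bound.}
The objective is the squared residual of a slightly underdetermined Gaussian
linear system. Each loss is zero with probability $1-p$, so the useful queries
typically form fewer than $q$ batches of size $m$. Eliminating one batch leaves a
Gaussian problem of the same kind and multiplies a potential by at most $1+1/q$.
After $q$ batches the potential has grown by at most a factor $e$, which keeps
the residual large (Appendix~\ref{app:quad}).

\section{Sample reuse: a reduction to weak growth}\label{sec:pool}

\begin{theorem}[Sample reuse]\label{thm:pool}
Let $J_0=\lceil\log_2(2N^2)\rceil$. For every $S$ and in every dimension,
$\M^{\rm pool}(S)\le4\cdot10^4J_0\,\Rate_2(S)$. If $d\ge d(H/L)$, then
$\M^{\rm pool}(S)\ge2^{-14}\Lambda^{-2}\,\Rate_2(S)$.
\end{theorem}

\paragraph{The upper bound.}
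The surrogate is a multiple of the expected Moreau envelope of a batch of $n$
losses, with smoothness of order $H/n$. A linearly convergent solver, stopped at
a geometric time, gives an unbiased gradient of the surrogate that satisfies weak
growth. The stopping times are unbounded, but with probability at least $1/2$ all
of them fit within the budget. Conditioning on this event at most doubles the
risk (Appendix~\ref{app:pool}).

\paragraph{The lower bound.}
The weak growth oracle puts a coin on the next link of the chain. Putting a coin
on every link gives convex sample losses. Appendix~\ref{app:chain} treats the two
oracles together.

\section{Discussion and future work}

The three models share more of their analysis than their different rates
suggest. The upper bounds differ only in the local routine. The communication
lower bounds all rest on the same count of paths through the query slots.

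\paragraph{Remaining gaps.}
We do not close the gap between $\Rate_1$ and $\Rate_2(\infty)$ for convex
objectives with fresh sample gradients, which \cite{source} also leaves open. Nor
do we determine the exact logarithmic dependence on $m$. The factor $J_0$ arises
only from capping the random stopping times, and we do not know whether it can be
removed.

\appendix

\section{Lower bounds}\label{app:lower}

\paragraph{Conventions.}
Fix an algorithm and take $x_0=0$. Replacing $F$ and $g$ by $c^2F(\cdot/c)$ and
$c\,g(\cdot/c,\xi)$ preserves $L$ and $H$, multiplies $R$ by $c$, and multiplies
the risk by $c^2$. So each construction may choose its own value of $R$. An
instance extends to any larger dimension by ignoring the new coordinates. A lower
bound on the risk averaged over random instances holds for some fixed instance.

\subsection{Tools}\label{app:tools}

A \emph{Gaussian matrix} has independent standard normal entries. We use the
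following facts.
\begin{itemize}
\item[(F1)] If $u$ is uniform on the unit sphere of an $n$-dimensional subspace,
$x$ is fixed, and $\varepsilon>0$, then
$\Prob(|\ip ux|>\varepsilon\|x\|)\le2e^{-n\varepsilon^2/2}$
\cite[Lemma~2.2]{ball}.
\item[(F2)] If $X$ is an $n\times l$ Gaussian matrix and $n\ge l+2$, then
$\E(X^\top X)^{-1}=I/(n-l-1)$ \cite[Section~3.2]{muirhead}.
\item[(F3)] If $X$ is an $n\times l$ Gaussian matrix and $t>0$, then
$\Prob(\|X\|>\sqrt n+\sqrt l+t)\le e^{-t^2/2}$ \cite[Theorem~II.13]{ds}.
\end{itemize}
A \emph{path} of length $i$ is a sequence $s_1\prec\dots\prec s_i$ of query
slots.

\begin{lemma}[Counting paths]\label{lem:paths}
There are at most $e^{-2}p^{-q}$ paths of length $q$.
\end{lemma}

\begin{proof}
A path is determined by one worker per round and $q$ of the $KN$ time steps.
There is none if $q>KN$. Otherwise $q\ge2+N\log m+eKNp$, and
\[
 m^N\binom{KN}qp^q\le m^Ne^{-q}\,\frac{(eKNp)^q}{q!}\le m^Ne^{eKNp-q}\le e^{-2}.
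 \qedhere
\]
\end{proof}

\subsection{The statistical term}

\begin{lemma}[Statistical bound]\label{lem:stat}
Let $n=\min\{S,mKN\}$. Then $\M^{\rm pool}(S)\ge\frac{R^2}8\min\{L,H/n\}$. The
same bound with $n=mKN$ holds for $\M^{\rm sg,quad}$.
\end{lemma}

\begin{proof}
Take a uniform sign $\sigma$ and the losses
$f_\xi(x)=\frac{\xi H}2(x_1-\sigma R)^2$, where $\xi$ is Bernoulli with mean
$p_0=\min\{L/H,1/(2n)\}$. The population is an $L$-smooth quadratic. Fix the
seed. The run in which every valid query is answered by zero uses at most $n$
samples, and its output $x$ does not depend on $\sigma$. With probability at
least $1-np_0\ge1/2$ all these samples have $\xi=0$, and then this is the true
run. The average of $F(x)$ over $\sigma$ is $\frac{p_0H}2(x_1^2+R^2)$. So the
risk is at least $p_0HR^2/4$.
\end{proof}

\subsection{Quadratic populations}\label{app:quad}

\begin{lemma}[Batches of Gaussian queries]\label{lem:gauss}
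Let $k\ge1$, $t\ge0$, and $n\ge mt+kq+1$ be integers. Let $X$ be an
$n\times(n+k-1)$ Gaussian matrix and $r\in\R^{n+k-1}$ a fixed vector. A
deterministic procedure submits $t$ adaptive batches of at most $m$ vectors $y$
and receives the products $X^\top Xy$. Let $Y$ be the span of all submitted
vectors, and put
\[
 Z=\sup_{y\in Y}\bigl\{2\ip ry-\|Xy\|^2\bigr\}.
\]
Then $\|r\|^2+k\,\E Z\le(1+1/q)^t\|r\|^2$.
\end{lemma}

\begin{proof}
We use induction on $t$. For $t=0$ we have $Z=0$. Let $t\ge1$. The first batch
is deterministic, so after a rotation it lies in the span of the first $m$
coordinate vectors. Split $X=[X_1,X_2]$, $y=(y_1,y_2)$, and $r=(r_1,r_2)$
accordingly. Let $\Pi$ be the orthogonal projection onto the range of $X_1$, and
let $X'$ be $(I-\Pi)X_2$ written in an orthonormal basis of $\ker\Pi$ chosen as a
function of $X_1$. Put
\[
 z=X_1(X_1^\top X_1)^{-1}r_1,\qquad r'=r_2-X_2^\top z.
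\]

\emph{Elimination.} Since $X_1^\top z=r_1$ and $\Pi z=z$,
\[
 \ip ry=\ip z{\Pi Xy}+\ip{r'}{y_2},\qquad
 \|Xy\|^2=\|\Pi Xy\|^2+\|X'y_2\|^2.
\]
Using $2\ip zw-\|w\|^2\le\|z\|^2$ with $w=\Pi Xy$, we get
\[
 Z\le\|z\|^2+Z',\qquad
 Z'=\sup_{y\in Y}\bigl\{2\ip{r'}{y_2}-\|X'y_2\|^2\bigr\}.
\]
Condition on $X_1$ and $\Pi X_2$. This fixes $\Pi X$, $z$, and $r'$, and leaves
$X'$ a Gaussian matrix of size $(n-m)\times(n-m+k-1)$. We have
$X^\top Xy=(\Pi X)^\top\Pi Xy+(0,X'^\top X'y_2)$, and $y_2=0$ in the first batch.
So the remaining $t-1$ batches form a procedure for $X'$ with queries $y_2$. By
induction,
\[
 \E\|r'\|^2+k\,\E Z'\le(1+1/q)^{t-1}\,\E\|r'\|^2.
\]

\emph{Second moments.} By (F2),
$\E\|z\|^2=\|r_1\|^2/(n-m-1)\le\|r\|^2/(kq)$. Given $X_1$, the vector
$X_2^\top z$ has $(n-m-1)+k$ centered coordinates of variance $\|z\|^2$. Hence
\[
 \E\|r'\|^2=\|r_2\|^2+\|r_1\|^2+k\,\E\|z\|^2
 =\|r\|^2+k\,\E\|z\|^2\le(1+1/q)\|r\|^2.
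\]
Therefore $\|r\|^2+k\,\E Z\le\E\|r'\|^2+k\,\E Z'\le(1+1/q)^t\|r\|^2$.
\end{proof}

\begin{proposition}[Quadratic communication term]\label{prop:quad}
If $d\ge78mKN$, then $\M^{\rm sg,quad}\ge HpR^2/(400q^2)$.
\end{proposition}

\begin{proof}
\emph{The instance.} Take $k=18m$, $n=20mq$, and $R^2=4q$. Write the matrix of
Lemma~\ref{lem:gauss} as $X=[a,B]$, where $a$ is its first column. Then $B$ has
$n+k-2\le26mq\le78mKN$ columns. In that dimension let
\[
 F(x)=\frac{Hp}{242mq}\|a+Bx\|^2,\qquad
 f_\xi=\frac\xi pF,\qquad\xi\sim\operatorname{Bernoulli}(p).
\]
The function $F$ vanishes at $x^*=-B^\top(BB^\top)^{-1}a$, and (F2) gives
$\E\|x^*\|^2=n/(k-3)\le R^2/3$. Since $\sqrt{20}+\sqrt{26}+\sqrt2<11$, Markov's
inequality and (F3) with $t=\sqrt{2mq}$ show that
\[
 \mathcal E=\bigl\{\|x^*\|\le R,\ \|B\|^2\le121mq\bigr\}
\]
has probability at least $1-\frac13-e^{-3}>0.6$. On $\mathcal E$ the function $F$
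is $Hp$-smooth, so the instance satisfies Assumption~\ref{ass:sg}.

\emph{Batches.} Draw one sample for each query slot in advance, and call the slot
\emph{active} if $\xi=1$. By Lemma~\ref{lem:paths}, with probability at least
$1-e^{-2}>5/6$ no path consists of $q$ active slots. Fix such samples and the
seed; both are independent of $X$. Put an active slot in batch $i$ if the longest
active path ending there has length $i$. There are at most $q-1$ batches. The
slots of a batch are pairwise incomparable, so there are at most $m$ of them.
Their queries depend only on earlier batches, because inactive slots return zero.
The reply at an active query $x$ is determined by $X^\top X(1,x)$. Adding
$(1,\widehat x)$ as batch $q$ gives a procedure as in Lemma~\ref{lem:gauss}.

\emph{The risk.} Apply that lemma with $t=q$ and $r=(1,0,\dots,0)$. It gives
$\E Z\le(e-1)/k\le1/(9m)$. Maximizing over multiples of $(1,\widehat x)$ shows
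that $\|a+B\widehat x\|^2\ge1/Z$. By the Cauchy--Schwarz inequality,
\[
 \E\bigl[\mathbf 1_{\mathcal E}\|a+B\widehat x\|^2\bigr]
 \ge\E[\mathbf 1_{\mathcal E}/Z]\ge\Prob(\mathcal E)^2/\E Z\ge3m.
\]
Averaging also over the samples and the seed,
$\E[\mathbf 1_{\mathcal E}F(\widehat x)]\ge\frac56\cdot\frac{3Hp}{242q}
\ge\frac{HpR^2}{400q^2}$. So some $X\in\mathcal E$ has at least this risk.
\end{proof}

\subsection{Weak growth and sample reuse}\label{app:chain}

\paragraph{The chain.}
Let $\theta\ge1$, $R=4q^{3/2}$, and $D=\sqrt\theta R$. Let $h$ be the convex
function with $h(0)=0$ and $h'(t)=\min\{1,\max\{0,t\}\}$. It vanishes for
$t\le0$ and satisfies $h(t)\ge t-\frac12$. Define the threshold
\[
 \rho(x)=1+h\bigl(\|x\|/D-1\bigr).
\]
It is convex, equals $1$ for $\|x\|\le D$, and satisfies
$\rho(x)\ge\max\{1,\|x\|/(2D)\}$. Its gradient is $(\Pi_{2D}x-\Pi_Dx)/D^2$, where
$\Pi_r$ projects onto the centered ball of radius $r$. Hence
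$\|\nabla\rho\|\le1/D$, and $\rho$ is $(2/D^2)$-smooth.

Given orthonormal vectors $u_1,\dots,u_q$ and weights $c\in\R^q$, put $y_0=4q$,
$y_i=\ip{u_i}x$, and
\begin{equation}\label{eq:chain}
 t_i(x)=y_{i-1}-y_i-2\rho(x),\qquad
 \Phi_c(x)=\sum_{i=1}^qc_i\,h(t_i(x))+3q\bigl(\rho(x)-1\bigr).
\end{equation}
We call the $i$-th summand \emph{link} $i$. Let $\pi(x)$ be the largest $i\ge1$
with $|y_i|>\rho(x)$, or $0$ if there is none. If $i>\pi(x)+1$, then
$t_i(x)\le0$, so link $i$ has zero gradient at $x$.

\begin{lemma}[The chain]\label{lem:chain}
For $c\in[0,1]^q$, the function $\Phi_c$ is nonnegative, convex, and
$(5\max_ic_i+1/\theta)$-smooth. It vanishes at $x^*=4q\sum_iu_i$, which has norm
$R$. If $\pi(x)<q$, then $\Phi_{\mathbf 1}(x)\ge q$, where
$\mathbf 1=(1,\dots,1)$.
\end{lemma}

\begin{proof}
Nonnegativity is clear. At $x^*$ we have $\rho=1$ and $t_i=-2$, so
$\Phi_c(x^*)=0$. The function $(t,s)\mapsto h(t-s)+s$ is convex, and it is
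nondecreasing in $s$ because $h'\le1$. So each $h(t_i)+2\rho$ is convex in $x$,
and so is
\[
 \Phi_c=\sum_ic_i\bigl[h(t_i)+2\rho\bigr]+\Bigl(3q-2\sum_ic_i\Bigr)\rho-3q.
\]
The Jacobian $\mathsf J(x)$ of $(t_1,\dots,t_q)$ has norm at most
$2+2\sqrt q/D\le13/6<\sqrt5$. With $w_i(x)=c_ih'(t_i(x))\in[0,1]$,
\[
 \nabla\Phi_c(x)-\nabla\Phi_c(x')=\mathsf J(x)^\top\bigl(w(x)-w(x')\bigr)
 +\Bigl(3q-2\sum_iw_i(x')\Bigr)\bigl(\nabla\rho(x)-\nabla\rho(x')\bigr).
\]
This has norm at most $(5\max_ic_i+6q/D^2)\|x-x'\|$, and $6q/D^2\le1/\theta$.
Finally, if $\pi(x)<q$, then $y_q\le\rho$, and the sum of the $t_i$ telescopes:
\[
 \Phi_{\mathbf 1}\ge\sum_i\bigl(t_i-\tfrac12\bigr)+3q(\rho-1)
 =\frac q2+q\rho-y_q\ge\frac q2+q-1\ge q.\qedhere
\]
\end{proof}

\paragraph{Two oracles.}
A sample is a vector $b$ of $q$ independent $\operatorname{Bernoulli}(p)$ coins.

\emph{Sample reuse.} Take $\theta=H/L$ and the losses $f_b=\frac H6\Phi_b$. By
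Lemma~\ref{lem:chain} they are convex, $H$-smooth, and minimized at $x^*$. The
population $F=\frac H6\Phi_{p\mathbf 1}$ has smoothness at most
$\frac H6(5p+L/H)\le L$, and $F\ge\frac{Hp}6\Phi_{\mathbf 1}$.

\emph{Weak growth.} Take $\theta=1$ and $F=\ell\,\Phi_{\mathbf 1}$ with
$\ell=\min\{L,Hpq\}/12$. This function is $6\ell$-smooth. The reply $g(x,b)$ is
$\nabla F(x)$ with the gradient of link $\pi(x)+1$ multiplied by
$b_{\pi(x)+1}/p$; if $\pi(x)=q$, it is $\nabla F(x)$. The reply is unbiased. Its
variance is zero if $\pi(x)=q$. Otherwise, since $\|\nabla t_i\|^2\le5$, the
variance is at most $5\ell^2/p\le H\ell q\le HF(x)$. Also
$\|\nabla F\|^2\le12\ell F\le HF$ by \eqref{eq:smooth}. So
Assumption~\ref{ass:wg} holds.

\begin{lemma}[The last direction stays hidden]\label{lem:hidden}
Let $d\ge d(\theta)$, and let $(u_1,\dots,u_q)$ be a uniformly random orthonormal
frame. For either oracle, even with an infinite pool and arbitrary reuse,
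$\Prob(\pi(\widehat x)<q)\ge1/2$.
\end{lemma}

\begin{proof}
For $0\le j\le q$, define \emph{oracle $j$} by setting $u_l=0$ and $b_l=0$ for
all $l>j$ in the formulas above. \emph{Run $j$} is the run of the algorithm on
oracle $j$. All runs use the same seed and pool, and run $q$ is the true run. Run
$j$ depends only on the seed, on $u_1,\dots,u_j$, and on the first $j$ coins of
each sample. The oracles have the following property.
\begin{itemize}
\item[($*$)] Let $i<q$, and suppose $|\ip{u_l}x|\le\rho(x)$ for all $l>i$. Then
all oracles $j\ge i+1$ give the same reply at $(x,b)$. If $b_{i+1}=0$, oracle $i$
gives this reply too.
\end{itemize}
Indeed, all oracles $j\ge i$ have the same value $\pi(x)\le i$ and the same links
$1,\dots,i$. Among later links, only link $i+1$ can contribute, and only if
$\pi(x)=i$. In that case it carries the factor $b_{i+1}$ in both constructions.

\emph{Two union bounds.} Let $x_s^j$ be the point chosen at slot $s$ in run $j$.
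Given the seed, the pool, and $u_1,\dots,u_j$, each $u_l$ with $l>j$ is uniform
on the unit sphere of a subspace of dimension $d-j$. By (F1) and
$\rho(x)\ge\|x\|/(2D)$, the event
\begin{equation}\label{eq:small}
 |\ip{u_l}{x_s^j}|\le\rho(x_s^j)\qquad\text{for all slots $s$ and all }0\le j<l\le q
\end{equation}
fails with probability at most $2q^2(mKN+1)e^{-(d-q)/(8D^2)}\le1/4$.

Call a path $s_1\prec\dots\prec s_i$ \emph{lucky} if, for each $l\le i$, the
sample that run $l-1$ queries at slot $s_l$ has $b_l=1$. Runs $0,\dots,l-1$ and
the first $l-1$ of these conditions do not involve the $l$-th coin of any sample.
So a fixed path of length $q$ is lucky with probability $p^q$. By
Lemma~\ref{lem:paths}, with probability at least $1-\frac14-e^{-2}>\frac12$, the
event \eqref{eq:small} holds and no path of length $q$ is lucky. We work on this
event.

\emph{Comparing the runs.} Let $i(s)<q$ be the greatest length of a lucky path,
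possibly empty, whose slots all precede $s$. We claim that all runs $j\ge i(s)$
make the same choice at $s$. We argue by induction along $\prec$; it suffices to
show that these runs get the same reply at each $s'\prec s$.

Put $i=i(s')\le i(s)$. By induction, all runs $j\ge i$ query the same point $x$
and the same sample $b$ at $s'$. By \eqref{eq:small} for run $i$, property ($*$)
applies. If $b_{i+1}=0$, the replies agree for all $j\ge i$. If $b_{i+1}=1$, they
agree for all $j\ge i+1$. In the latter case $s'$ extends a lucky path of length
$i$, so $i(s)\ge i+1$. This proves the claim.

At the output slot $s$, the claim gives $\widehat x=x_s^{i(s)}$ with $i(s)<q$.
Then \eqref{eq:small} gives $|\ip{u_q}{\widehat x}|\le\rho(\widehat x)$.
\end{proof}

\begin{corollary}[Convex communication terms]\label{cor:chain}
For $d\ge d(1)$ and $d\ge d(H/L)$ respectively, and for every $S$,
\[
 \M^{\rm wg}\ge\frac{\min\{L,Hpq\}R^2}{400q^2},\qquad
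 \M^{\rm pool}(S)\ge\frac{HpR^2}{400q^2}.
\]
\end{corollary}

\begin{proof}
An infinite pool can simulate both fresh samples and a finite pool. So
Lemmas~\ref{lem:chain} and~\ref{lem:hidden} give
$\E\Phi_{\mathbf 1}(\widehat x)\ge q/2=R^2/(32q^2)$ for both oracles. Multiply by
$\ell$ and by $Hp/6$, respectively.
\end{proof}

\section{Upper bounds with fresh samples}\label{app:fresh}

\subsection{Acceleration}

\begin{lemma}[Accelerating a local routine]\label{lem:acc}
Let $M,V>0$, and let $Q\ge0$ be convex and $M$-smooth with $Q(x^*)=0$. Suppose
that a randomized routine, called at any point $y$, returns a vector $G$ and a
point $z$ with
\begin{equation}\label{eq:routine}
 \E G=\nabla Q(y),\qquad
 \E F(z)+\frac{\E\|G\|^2}{2V}\le\ip{\nabla Q(y)}{y-x^*}.
\end{equation}
Then $T$ steps, each making $b$ independent calls at one point, produce
$\widehat x$ with
\[
 \E F(\widehat x)\le8R^2\max\Bigl\{\frac M{T^2},\ \frac V{bT}\Bigr\}.
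\]
\end{lemma}

\begin{proof}
Put
\[
 \gamma=\min\Bigl\{\frac1M,\frac b{V(T+1)}\Bigr\},\qquad
 a_t=\frac{\gamma t}4,\qquad A_t=\frac{\gamma t(t+1)}{16}.
\]
For $1\le t\le T$ we have $A_t-A_{t-1}=a_t/2$, $a_t^2\le\gamma A_t$, and
$\gamma A_t/b\le a_t/(4V)$. Start from $v_0=x_0$ and iterate
\[
 y_t=\frac{A_{t-1}x_{t-1}+a_tv_{t-1}}{A_{t-1}+a_t},\qquad
 x_t=y_t-\gamma\bar G_t,\qquad v_t=v_{t-1}-a_t\bar G_t,
\]
where $(\bar G_t,\bar z_t)$ is the average of $b$ calls at $y_t$. Return the
convex combination $\widehat x=\sum_{t=1}^Ta_t\bar z_t/(2A_T)$.

Let $P_t=A_tQ(x_t)+\frac12\|v_t-x^*\|^2$. Write $\E_t$ for the expectation given
the history before the calls at $y_t$, and $(G,z)$ for one of these calls. Put
$g_t=\nabla Q(y_t)$ and $\delta_t=\ip{g_t}{y_t-x^*}$, so that
$\delta_t\ge Q(y_t)$. Smoothness of $Q$ and
$\frac12(M\gamma^2A_t+a_t^2)\le\gamma A_t$ give
\[
 \E_tP_t\le A_tQ(y_t)+\tfrac12\|v_{t-1}-x^*\|^2-a_t\ip{g_t}{v_{t-1}-x^*}
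 +\gamma A_t\bigl(\E_t\|\bar G_t\|^2-\|g_t\|^2\bigr).
\]
The last bracket is the variance of $\bar G_t$, which is at most
$\E_t\|G\|^2/b$. By the definition of $y_t$ and convexity,
\[
 a_t\ip{g_t}{v_{t-1}-x^*}=a_t\delta_t+A_{t-1}\ip{g_t}{y_t-x_{t-1}}
 \ge a_t\delta_t+A_{t-1}\bigl(Q(y_t)-Q(x_{t-1})\bigr).
\]
Combining these bounds and using \eqref{eq:routine},
\[
 \E_tP_t-P_{t-1}\le\frac{a_t}2Q(y_t)-a_t\delta_t+\frac{a_t}{4V}\E_t\|G\|^2
 \le-\frac{a_t}2\Bigl(\delta_t-\frac{\E_t\|G\|^2}{2V}\Bigr)
 \le-\frac{a_t}2\,\E_tF(z).
\]
Take expectations and sum over $t$. Since $P_T\ge0$ and $F$ is convex,
$A_T\,\E F(\widehat x)\le P_0\le R^2/2$. Hence
$\E F(\widehat x)\le8R^2/(\gamma T(T+1))$.
\end{proof}

\subsection{General convex populations}

\begin{corollary}[Minibatches]\label{cor:convex}
Under Assumption~\ref{ass:wg}, $T$ steps with $b$ queries at one point per step
give $\E F(\widehat x)\le32R^2\max\{L/T^2,\,H/(bT)\}$.
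\end{corollary}

\begin{proof}
Take $Q=2F$, $G=2g(y,\xi)$, $z=y$, $M=2L$, and $V=4H$. The left side of the
inequality in \eqref{eq:routine} is at most
$2F(y)=Q(y)\le\ip{\nabla Q(y)}{y-x^*}$.
\end{proof}

\subsection{Quadratic populations}

\begin{corollary}[Local SGD]\label{cor:quad}
Under Assumption~\ref{ass:wg} with quadratic $F$, some algorithm satisfies
\[
 \E F(\widehat x)\le8R^2\max\Bigl\{\frac{\min\{L,H/K\}}{N^2},\ \frac H{mKN}\Bigr\}.
\]
\end{corollary}

\begin{proof}
The routine sets $z_0=y$, makes $K$ steps $z_{i+1}=z_i-g(z_i,\xi_i)/H$, and
returns $G=\frac HK(y-z_K)$ and $z=\frac1K\sum_{i<K}z_i$. Let $\mathsf A$ be the
Hessian of $F$. By linearity of $\nabla F$,
\[
 \E G=\mathsf A_K(y-x^*),\qquad
 \mathsf A_K=\frac HK\bigl[I-(I-\mathsf A/H)^K\bigr].
\]
Since $0\le1-(1-c)^K\le\min\{Kc,1\}$ for $c\in[0,1]$, the function
$Q(y)=\frac12\ip{y-x^*}{\mathsf A_K(y-x^*)}$ is nonnegative, convex, and
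$\min\{L,H/K\}$-smooth.

Weak growth and the identity $\ip{\nabla F(x)}{x-x^*}=2F(x)$ give
$\E\|z_{i+1}-x^*\|^2\le\E\|z_i-x^*\|^2-\frac2H\E F(z_i)$. Summing over $i$ and
substituting $z_K=y-\frac KHG$,
\[
 \E F(z)\le\frac H{2K}\bigl(\|y-x^*\|^2-\E\|z_K-x^*\|^2\bigr)
 =\ip{\E G}{y-x^*}-\frac K{2H}\E\|G\|^2.
\]
This is \eqref{eq:routine} with $V=H/K$. Apply Lemma~\ref{lem:acc} with $T=N$
and $b=m$.
\end{proof}

\section{Upper bound with sample reuse}\label{app:pool}

\subsection{The local routine}

Let $f_1,\dots,f_n$ be the losses at $n$ unused labels. Put $\eta=1/(2H)$ and
$\tau=1/(\eta n)=2H/n$. For a point $y$, let
\[
 \varphi(y)=\min_u\Bigl\{\frac1n\sum_{i=1}^nf_i(u)+\frac\tau2\|u-y\|^2\Bigr\},
\]
and let $u^*$ be the minimizer. As the Moreau envelope of a convex function,
$\varphi$ is convex and $\tau$-smooth, with $\nabla\varphi(y)=\tau(y-u^*)$
\cite[Chapter~12]{bc}. The point $u^*$ is a limit of gradient descent iterates,
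so it is measurable in the batch. Interpolation gives $\varphi\ge0$ and
$\varphi(x^*)=0$. As in the argument for \eqref{eq:order},
$\bar\varphi=\E\varphi$ is therefore convex and $\tau$-smooth, with
$\nabla\bar\varphi=\E\nabla\varphi$. We will use
\begin{equation}\label{eq:prox}
 u^*=y-\eta\sum_i\nabla f_i(u^*),\qquad
 \Delta:=\|y-u^*\|^2+2\eta\sum_if_i(u^*)=\frac2\tau\varphi(y).
\end{equation}

\begin{lemma}[One pass of SGD]\label{lem:pass}
Let $z_1=y$, $z_{i+1}=z_i-\eta\nabla f_i(z_i)$, and $z=\frac1n\sum_{i=1}^nz_i$.
Then $\E F(z)\le2\bar\varphi(y)$.
\end{lemma}

\begin{proof}
For every batch, convexity and \eqref{eq:smooth} give
\[
 \|z_{i+1}-u^*\|^2\le\|z_i-u^*\|^2-2\eta\bigl(f_i(z_i)-f_i(u^*)\bigr)+\eta f_i(z_i).
\]
Summing gives $\eta\sum_if_i(z_i)\le\Delta$, that is,
$\frac1n\sum_if_i(z_i)\le2\varphi(y)$. Since $z_i$ is independent of $f_i$, we
have $\E f_i(z_i)=\E F(z_i)$. Convexity of $F$ finishes the proof.
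\end{proof}

\begin{lemma}[The local solver]\label{lem:solver}
Maintain vectors $\alpha_1,\dots,\alpha_n$, initially zero, and the point
$u=y-\sum_i\alpha_i$. In each step, draw $i$ uniformly and replace $\alpha_i$ by
$\frac12(\alpha_i+\eta\nabla f_i(u))$. Let $u^{(k)}$ be the point after $3nk$
steps. Then, given the batch, $\E\|u^{(k)}-u^*\|^2\le4^{-k}\Delta$.
\end{lemma}

\begin{proof}
Put $w=u-u^*$, $e_i=\alpha_i-\eta\nabla f_i(u^*)$, and
$\Psi=\|w\|^2+\sum_i\|e_i\|^2$. By \eqref{eq:prox}, $\sum_ie_i=-w$. Initially
$\|e_i\|^2\le\eta f_i(u^*)$ by \eqref{eq:smooth}, so $\Psi\le\Delta$.

Let $\delta_i=\eta(\nabla f_i(u)-\nabla f_i(u^*))$. A step with index $i$
replaces $e_i$ by $\frac12(e_i+\delta_i)$ and $w$ by $w+\frac12(e_i-\delta_i)$.
By the parallelogram law, $\Psi$ changes by
\[
 \ip w{e_i}-\tfrac12\|e_i\|^2+\bigl(\tfrac12\|\delta_i\|^2-\ip w{\delta_i}\bigr).
\]
The bracket is nonpositive, since \eqref{eq:smooth} gives
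$\|\delta_i\|^2\le\frac12\ip w{\delta_i}$. The other two terms average over $i$ to
$-\frac1n(\|w\|^2+\frac12\sum_i\|e_i\|^2)\le-\Psi/(2n)$. Finally,
$(1-\frac1{2n})^{3n}\le e^{-3/2}<\frac14$.
\end{proof}

\subsection{The full bound}

\begin{proposition}[Upper bound with reuse]\label{prop:pool}
Under Assumption~\ref{ass:pool}, some algorithm satisfies
\[
 \E F(\widehat x)\le4\cdot10^4J_0R^2
 \Bigl(\frac{\min\{L,H/K\}}{N^2}+\frac H{\min\{S,mKN\}}\Bigr).
\]
\end{proposition}

\begin{proof}
\emph{An unbiased routine.} Given $y$, take $n$ unused labels and an independent
level $\kappa$ with $\Prob(\kappa=k)=2^{-k}$ for $k\ge1$. Return the point $z$ of
Lemma~\ref{lem:pass} and the vector
\[
 G=4\tau\,2^\kappa\bigl(u^{(\kappa-1)}-u^{(\kappa)}\bigr).
\]
This takes $n+3n\kappa\le4n\kappa$ queries. Given the batch,
Lemma~\ref{lem:solver} and the triangle inequality in $L^2$ give
$\E\|u^{(k-1)}-u^{(k)}\|^2\le9\cdot4^{-k}\Delta$. Hence, still given the batch,
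\begin{align*}
 \E\|G\|^2&\le16\tau^2\sum_{k\ge1}2^k\cdot9\cdot4^{-k}\Delta=288\,\tau\varphi(y),\\
 \E G&=4\tau\sum_{k\ge1}\E\bigl[u^{(k-1)}-u^{(k)}\bigr]=4\tau(y-u^*)=4\nabla\varphi(y).
\end{align*}
Take $Q=4\bar\varphi$, $M=4\tau$, and $V=72\tau$. Averaging over the batch, we get
$\E G=\nabla Q(y)$ and
$\E F(z)+\E\|G\|^2/(2V)\le2\bar\varphi(y)+2\bar\varphi(y)=Q(y)$. So
\eqref{eq:routine} holds. Lemma~\ref{lem:acc} with $T=N$ and $b=\min\{m,N\}$
workers gives $\E F(\widehat x)\le576\,\tau R^2/(bN)$, if the limit on local
queries is ignored.

\emph{Meeting the query limit.} Suppose $S\ge mKN$ and $K\ge4J_0$. Choose
$n=\lfloor K/(4J_0)\rfloor\ge K/(8J_0)$, so that $\tau\le16J_0H/K$. Draw all
$bN\le N^2$ levels in advance. With probability at least
$1-N^22^{-J_0}\ge\frac12$, none exceeds $J_0$. The actual algorithm draws the
levels conditioned on this event. Every call then takes at most $K$ queries, and
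at most $mKN$ labels are used in total. Since $F\ge0$, conditioning at most
doubles the risk, so
\begin{equation}\label{eq:reuse}
 \E F(\widehat x)\le\frac{1152\,\tau R^2}{bN}
 \le2\cdot10^4J_0R^2\Bigl(\frac H{KN^2}+\frac H{mKN}\Bigr).
\end{equation}
Corollary~\ref{cor:convex} with $(T,b)=(N,mK)$ gives the alternative bound
$32R^2(L/N^2+H/(mKN))$. If $K<4J_0$, this is already at most the right side of
\eqref{eq:reuse}, because $L\le H\le4J_0H/K$. So for every $K$, and $S\ge mKN$,
the better method has risk at most
\begin{equation}\label{eq:bigpool}
 2\cdot10^4J_0R^2\Bigl(\frac{\min\{L,H/K\}}{N^2}+\frac H{mKN}\Bigr).
\end{equation}

\emph{Small pools.} If $KN\le S<mKN$, apply \eqref{eq:bigpool} with
$m'=\lfloor S/(KN)\rfloor$ workers, noting that $S/2\le m'KN\le S$. If $S<KN$,
one worker runs Corollary~\ref{cor:convex} with $(T,b)=(S,1)$, and the risk is at
most $32HR^2/S$.
\end{proof}

\section{Proofs of the main results}\label{app:main}

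\begin{proof}[Proof of Theorems~\ref{thm:wg}, \ref{thm:wgq}, \ref{thm:sg}, and~\ref{thm:pool}]
\emph{Upper bounds.} Returning $x_0$ has risk at most $LR^2/2$. All guarantees
depend only on known parameters, so the best method can be chosen in advance. For
Theorem~\ref{thm:wg}, use Corollary~\ref{cor:convex} with $(T,b)=(KN,1)$ on one
worker, or with $(T,b)=(N,mK)$ on all workers. Theorem~\ref{thm:wgq} uses
Corollary~\ref{cor:quad}, and Theorem~\ref{thm:pool} uses
Proposition~\ref{prop:pool}. The upper bounds of Theorem~\ref{thm:sg} follow from
\eqref{eq:order}.

\emph{Lower bounds.} Each rate is at most a communication term plus a statistical
term:
\begin{align*}
 \Rate_1&\le R^2\min\Bigl\{\frac L{N^2},\frac H{KN}\Bigr\}
   +R^2\min\Bigl\{L,\frac H{mKN}\Bigr\},\\
 \Rate_2(S)&\le R^2\,\frac{Hp}{N^2}
   +R^2\min\Bigl\{L,\frac H{\min\{S,mKN\}}\Bigr\}.
\end{align*}
By Lemma~\ref{lem:stat} and \eqref{eq:order}, the statistical term is at most $8$
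times the minimax risk in question. Since $q\le6N\Lambda$ and
$Hp=\min\{L,H/K\}$,
\[
 \frac{Hp}{q^2}\ge\frac{Hp}{36\Lambda^2N^2},\qquad
 \frac{\min\{L,Hpq\}}{q^2}\ge\frac1{36\Lambda^2}
 \min\Bigl\{\frac L{N^2},\frac H{KN}\Bigr\}.
\]
So by Proposition~\ref{prop:quad}, Corollary~\ref{cor:chain}, and
\eqref{eq:order}, the communication term is at most $14400\Lambda^2$ times that
risk. It remains to note that $14400\Lambda^2+8\le2^{14}\Lambda^2$.
\end{proof}

\paragraph{Comparison with the original statements.}
These theorems imply the five theorems of \cite{source} listed in
Table~\ref{tab}, including their constants and dimension ranges.

The upper constants there are $288$, $8$, and $10^7J$, where
$J=\lceil\log_2(625K(K+8)(N+1)^4)\rceil\ge J_0$. Ours are $32$, $8$, and
$4\cdot10^4J_0$. The lower bounds there have the same factor $\Lambda^{-2}$, with
denominators $2^{24}$, $73728$, and $10^6$, all larger than $2^{14}$.

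For quadratics the dimension threshold there is $2048m(KN)^2\ge78mKN$. For weak
growth, the threshold $d_{\rm wg}$ of \cite{source} is defined through a chain
length $q'\ge8N\Lambda\ge q$. For reuse, $d_{\rm pool}$ is defined through
$q'=2+\min\{KN,\lceil4\nu\rceil\}$, written $s+1$ there, where
$\nu\ge N\log m+(e-1)KNp$; again $q'\ge q$. By their definitions, both thresholds
are at least
\[
 q'+2^{18}\theta^2q'^3\log\bigl(16q'(mKN+1)\bigr),
\]
with $\theta=1$ and $\theta=H/L$ respectively. This exceeds $d(\theta)$.

\end{document}
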